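\documentclass[pre,aps,onecolumn,10pt]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Cartels amongst cooperating agents in the minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dhar, Sasidevan and Chakrabarti found an efficient win-stay-lose-shift rule for the minority game, tuned to give a lone agent no reason to cheat. We ask how many of the $N$ agents must cheat together to win appreciably more than half the time. For large $N$ and a fixed positive resetting exponent, the answer is of order $\ln\ln\ln N$. A cartel of $k$ agents with $\ln\ln\ln N\ll k\le N^{o(1)}$ can win on almost all days, and its smallest possible loss rate is asymptotic to $[(\ln k+2\ln\ln\ln N)/((\ln 4-1)k)]^{1/2}$. Cartels also defeat a general class of rules with one-day memory, whose correction of the imbalance is unbounded, predictable and does not overshoot. Finally, for any $\beta>0$ we give a rule with one-day memory that relaxes in ${\mathcal O}(\ln N)$ days and holds every cartel, up to a small fixed fraction of the population, to a payoff of at most $1/2+\beta$ per member.
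\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

In the minority game \cite{cz97}, which grew out of Arthur's El Farol problem \cite{arthur}, an odd number $N$ of agents choose daily between two restaurants, and those in the emptier one win. Random choices leave an imbalance of order $N^{1/2}$. Simple probabilistic rules do much better. Reents, Metzler and Kinzel \cite{reents} let winners stay and losers shift with a fixed probability of order $1/N$. The imbalance then falls to order $1$, but this takes of order $N^{1/2}$ days.

Dhar, Sasidevan and Chakrabarti (DSC) \cite{dsc} let the mean number of shifting agents match the current imbalance. This cuts the time to order $\ln\ln N$, as in the rerouting policies of Ref.~\cite{evendar}. They tuned the shift probability so that, away from the best possible split, no single agent can raise her payoff on the next day by deviating. At the best split they prescribed a resetting, in which of order $N^\epsilon$ agents move at random. Later work has dealt with the trapping that makes resetting necessary \cite{sd}, and with reaching a fair periodic state \cite{rd}.

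Here we ask what a group of cheaters can gain against this rule. Groups have been considered in other versions of the game. There are simulations of cloned players \cite{cz98} and of a cartel whose members act uniformly \cite{sysi}, and a study of coalitions in small classical and quantum games \cite{flitney}. The closest remark is that of Rajpal and Dhar \cite{rd}, who note for $N=3$ that two agents making opposite choices share one win every day. In this way a pair can always secure $1/2$ each. For large $N$, however, an honest agent gets almost as much. We have not found any study of when a cartel can do appreciably better than $1/2$ against an efficient probabilistic rule.

Let $v(N,k)$ be the best long-time payoff per member of a cartel of $k$ agents, when all the others follow the DSC rule with a fixed $0<\epsilon\le1$. We show that there is a constant $a_0>0$ such that, as $N\to\infty$,
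\be
v(N,k)\to\frac12\qquad\text{if } k\le a_0\ln\ln\ln N,
\label{eq:small}
\ee
whereas
\be
1-v(N,k)\sim\sqrt{\frac{\ln k+2\ln\ln\ln N}{(\ln4-1)\,k}}
\qquad\text{if }\frac{k}{\ln\ln\ln N}\to\infty\text{ and }\frac{\ln k}{\ln N}\to0.
\label{eq:large}
\ee
Thus a minute fraction of the population can win nearly always.

The reason is that the honest agents undo an imbalance in about one day whatever its size, while payoffs depend only on its sign. A cartel can make many small pushes in one direction, winning on each of these days, and take them all back in one losing day. The idea of a round trip made at two different speeds is familiar from the theory of price manipulation \cite{hs}. Most of our effort goes into showing that no other plan does better.

We also show that, among monotone win-stay-lose-shift rules that do not overshoot and whose rates do not depend on $N$, every rule that relaxes in $o(N^{1/2})$ days has the same weakness. Speed and resistance can be combined if winners move too, with a noise proportional to the last imbalance. For this we borrow the ARCH process of Engle \cite{engle}, tuned close to its stationarity boundary \cite{nelson}.

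Section~\ref{sec2} sets up the model. Section~\ref{sec3} proves Eq.~(\ref{eq:small}), and Section~\ref{sec4} gives a plan that attains Eq.~(\ref{eq:large}). General rules are treated in Section~\ref{sec5}, and the resistant rule in Section~\ref{sec6}. Section~\ref{sec7} lists what remains open. The optimality of Eq.~(\ref{eq:large}) is proved in the Appendix.

\section{Definition of the model}
\label{sec2}

Let $N=2M+1$, and let restaurant A have $M-\Delta(t)$ customers on day $t$. We put $S_t=+1$ if A is the minority and $S_t=-1$ if B is. The minority has $M-d_t$ agents, so $d_t$ equals $\Delta(t)$ in the first case and $-\Delta(t)-1$ in the second. The passage from day $t$ to day $t+1$ is called step $t$.

A \emph{rule} is a pair of functions $p(d)$, $p'(d)$. In step $t$, each honest agent switches independently, with probability $p(d_t)$ if she is in the majority and $p'(d_t)$ otherwise. There are $N-k$ honest agents. The other $k$ form the cartel. It may place its members on day $t+1$ by any plan that uses the history up to day $t$, but it cannot see the honest agents' new choices. We write $\Prob_t$ and $\E_t$ for probability and expectation given this history and the cartel's move.

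Let $c_t$ be the number of members who lose on day $t$. In step $t$, let $R_t$ be the net number of honest agents who leave the majority restaurant, and $u_t$ the net number of members who enter it. With $z_t=d_t+u_t-R_t$,
\be
(d_{t+1},c_{t+1})=
\begin{cases}(z_t,\ c_t+u_t), & z_t\ge0,\\ (-z_t-1,\ k-c_t-u_t), & z_t<0.\end{cases}
\label{eq:dyn}
\ee
The second case is called a \emph{reversal}. We define $v(N,k)$ as the supremum, over plans, of $\limsup_{T\to\infty} T^{-1}\sum_{t\le T}\E(1-c_t/k)$. If roles are assigned by lot, all members have the same expected payoff.

For a given plan and fixed $N$, $\av{X}$ denotes the limit of $T^{-1}\sum_{t\le T}\E X_t$. It is taken along a subsequence on which the above $\limsup$ is attained and all averages that we use converge. For an event, $\av{\cdot}$ is its frequency. We often use $\av{X_{t+1}-X_t}=0$ for bounded $X$. The inefficiency is $\eta=\av{(2d+1)^2}/N$.

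We write $\ell=\ln\ln N$, $x^+=\max(x,0)$ and $[x]_a^b=\min(\max(x,a),b)$. The letter $C$ denotes constants that do not depend on $N$, $k$ or the plan, and may change from line to line. We use the Berry--Esseen theorem in the following form. For a sum of independent variables bounded by $1$, with total variance $V$, the distribution function is within $C/\sqrt V$ of the gaussian one with the same mean and variance. In particular, no single value has probability above $C/\sqrt V$.

The DSC rule is
\be
p(d)=\frac{\lambda(d)}{M+1+d},\quad p'(d)=0\quad(d\ge1),\qquad p(0)=p'(0)=\tfrac12M^{\epsilon-1}.
\ee
A step with $d_t=0$ is a \emph{reset}. In Ref.~\cite{dsc}, $\lambda(d)$ is the mean of a Poisson variable that is as likely to be below $d$ as above it. We need only $d\le\lambda(d)\le d+1$. This follows from Szeg\H{o}'s theorem \cite{szego}, applied at $n=d$ and $n=d+1$: if $X$ is Poisson with integer mean $n\ge1$, then $\Prob(X<n)+\vartheta\,\Prob(X=n)=1/2$ for some $\vartheta\in(1/3,1/2)$.

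In Sections~\ref{sec3} and~\ref{sec4} and the Appendix we use the DSC rule, with $N$ large and $\ln k=o(\ln N)$. For $d=d_t\ge1$, $R_t$ is then binomial with $M+1+d-c_t$ trials and $p\le2/3$. Its variance lies between $d/6$ and $2d$. Its mean lies between $d-kp$ and $d+1$, so it is within $\min(k,\sqrt d)$ of $d$, and within $1$ of $d$ if $d\le\sqrt N$. Hence
\be
\E_t(R_t-d)^2\le3d,\qquad \Prob_t(R_t=r)\le C/\sqrt d,
\label{eq:mom}
\ee
\be
\frac{\Prob_t(R_t=r+1)}{\Prob_t(R_t=r)}=\frac{\lambda(d)}{r+1}\,\frac{M+1+d-c_t-r}{M+1+d-\lambda(d)}\le\frac{3\lambda(d)}{r+1}.
\label{eq:ratio}
\ee
Since $|u_t|\le k$, the Berry--Esseen theorem gives a reversal the probability $1/2+{\mathcal O}(k/\sqrt d)$. Therefore
\be
\left|\E_t\,c_{t+1}/k-1/2\right|\le Ck/\sqrt{d_t}.
\label{eq:half}
\ee

\section{Stability against very small cartels}
\label{sec3}

In this section we prove Eq.~(\ref{eq:small}). We show that a reset leaves the cartel powerless for many days, and that a very small cartel cannot avoid resets.

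Let $\rho=\av{d=0}$. Take any $H\to\infty$ with $\ln H=o(\ln N)$, and put $x_j=N^{\epsilon/4^j}$. In a reset, $R_t$ has variance at least $N^\epsilon/C$, so $\Prob_t(d_{t+1}<x_1)\le C/x_1$. By Eq.~(\ref{eq:mom}), $d_t\ge x_j$ likewise gives $\Prob_t(d_{t+1}<x_{j+1})\le C/x_{j+1}$. Summed over the $x_j\ge H$, these probabilities total at most $C/H$. So, with probability at least $1/2$, a reset is followed by $K$ days with $d\ge H$, where $K$ is given below. Such blocks of days are disjoint, and therefore
\be
\av{d\ge H}\ge K\rho/2,\qquad K=\left\lfloor\log_4\frac{\epsilon\ln N}{\ln H}\right\rfloor .
\label{eq:reset}
\ee
The choice $H=\ell$ gives $\rho\le4/\ell$.

Now let $k\le a_0\ln\ell$, and consider a day with $1\le d<\ell$. There are two cases for the cartel's move $u$.

Suppose first that $-d-1\le u\le2d$, and put $r=(d+u)^+$. Then $R_t=r$ gives $d_{t+1}=0$, and $|r-d|\le\min(k,2d)$. In this range the binomial probabilities are asymptotic to the Poisson ones. Stirling's formula and the inequality $r\ln(r/d)-r+d\le(r-d)^2/d$ give
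\be
\Prob_t(R_t=r)\ge\frac{e^{-d}d^r}{C\,r!}\ge\frac{e^{-(r-d)^2/d}}{C\sqrt d}\ge\frac{e^{-2k}}{C\sqrt\ell}.
\ee

Otherwise $u\le-d-2$ or $u>2d$, which forces $d<k$. The event $d\le R_t\le2d$ has probability at least $1/C$. On this event Eq.~(\ref{eq:dyn}) gives $d<d_{t+1}\le2k<\ell$.

Along such events $d$ increases strictly, so the second case can occur at most $k-1$ times in a row. Hence $d=0$ is reached within $k$ steps with probability at least $e^{-Ck}/\sqrt\ell$. It follows that
\be
\av{d<\ell}\le\rho+k\rho\,e^{Ck}\sqrt\ell\le e^{C'k}/\sqrt\ell
\ee
for a constant $C'$. This tends to zero if $a_0=1/(4C')$. On all other days the right side of Eq.~(\ref{eq:half}) is $o(1)$, and Eq.~(\ref{eq:small}) follows.

\section{A winning plan for larger cartels}
\label{sec4}

We now assume the conditions of Eq.~(\ref{eq:large}), and define
\be
L=\ln(\ell\sqrt k),\qquad m=\frac{L}{\ln4-1},\qquad \delta=\sqrt{2m/k}.
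\ee
Then $L\to\infty$, $\delta\to0$, and $\delta$ is the right side of Eq.~(\ref{eq:large}). We show here that $1-v\le(1+o(1))\delta$.

The cartel gathers in A, and sends about $m$ more members to B each day. This keeps A in the minority and prevents a reset, with a risk of about $e^{-L}$ per day. After $n$ days it recalls them all. The loss per member per day is then about $nm/(2k)+1/n$, whose minimum over $n$ is $\delta$.

To make this precise, put
\[
n=\lceil2/\delta\rceil,\quad J=k\sqrt\delta,\quad w(d)=2\sqrt{dL}+L,\quad u_*=\lceil w(J)\rceil+2,\quad r(d)=\left\lceil\frac{L+d+1}{\ln2}\right\rceil .
\]
Note that $L\le u_*\ll\delta k\ll J\le k$, and that $nL$ is of order $\delta k$. A day is \emph{ready} if all members are in A and $1\le d\le J$. From a ready day the cartel runs the following cycle.
\begin{enumerate}
\item In the first step it sends $u_*$ members to B.
\item In each of the next $n-1$ steps it sends $r(d)-d$ more, where $d$ is the current value.
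\item In the last step it recalls everybody.
\end{enumerate}
A step is \emph{typical} if $|R-d|\le w(d)$ and $R<r(d)$. After an atypical step, and also at the start of the game, all members go to A and wait for a ready day.

For $1\le d\le J$ we have $\E_t2^{R_t-r(d)}\le e^{d+1}2^{-r(d)}\le e^{-L}$. Bernstein's inequality gives $\Prob_t(|R_t-d|>w(d))\le2e^{-L}$. So a step is atypical with probability at most $3e^{-L}$.

Suppose that all steps of a cycle are typical, and let $d_j$ be the value after $j$ steps. Whichever restaurant was the minority on the ready day, A is the minority after the first step, and $1\le d_1\le2u_*$. Put $\omega=1/\ln2-1<1/2$. Then
\be
L\le r(d)-d\le\omega d+L/\ln2+3 .
\label{eq:push}
\ee
In the following steps A remains the minority, since $d_{j+1}=r(d_j)-R\ge1$. Also $d_{j+1}\le d_j/2+CL$, so $d_j\le2^{2-j}u_*+CL\ll J$. By Eq.~(\ref{eq:push}), the total number of members sent is of exact order $\delta k$. The cartel therefore never runs out of members. After the recall, $d$ differs from this total by at most $u_*$, so the cycle ends on a ready day.

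For the exact constant we need mean values. Let $\bar d_j$ be the expectation of $d_j$ times the indicator that the first $j$ steps are typical. We have $\E_tR_t\ge d-1$ and $\E_t(R_t-r(d))^+\le1$. Hence
\be
\bar d_{j+1}\le\omega\bar d_j+L/\ln2+5 .
\ee
Since $(1-\omega)m=L/\ln2$, this gives $\bar d_j\le m+9+2\omega^{j-1}u_*$. By Eq.~(\ref{eq:push}), the expected number of members in B after $j$ steps, counted only if these steps are typical, is at most $j(m+9)+4u_*$. These members lose, and on the last day everybody loses. The expected loss per member from the typical steps of a cycle is thus at most
\be
\frac{n(n+1)(m+9)}{2k}+\frac{4nu_*}{k}+1=2+o(1).
\ee

It remains to bound the waiting time, during which $u_t=0$. If $d_t>J$, Eq.~(\ref{eq:mom}) gives $\E_td_{t+1}\le d_t^{2/3}$. By Jensen's inequality, $\ln\ln(d+e)$ then falls in mean by at least a constant in each step. So the descent to $d\le J$ takes a mean time ${\mathcal O}(\ell)$. By Eq.~(\ref{eq:ratio}),
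\[
\Prob_t(d_{t+1}=0)=\Prob_t(R_t\in\{d_t,d_t+1\})\le24\,\Prob_t(R_t=d_t-1)\le24\,\Prob_t(d_{t+1}=1).
\]
Each descent therefore ends on a ready day with probability at least $1/25$. A reset leads directly to another with probability $o(1)$. The mean wait is thus ${\mathcal O}(\ell)$.

A cycle fails with probability at most $3(n+1)e^{-L}={\mathcal O}(1/(\ell\sqrt m))$, so failures add only $o(1)$ to its mean loss. From any ready day, a cycle together with any wait after it has mean loss at most $2+o(1)$, and mean length $(2+o(1))/\delta$. Summing over cycles gives $1-v\le(1+o(1))\delta$. The reverse inequality is proved in the Appendix.

\section{Other rules with one-day memory}
\label{sec5}

We now show that the weakness does not depend on the details of the rule. Let $\lambda(d)$ and $\sigma(d)$ be functions independent of $N$ such that, for a constant $C_0$,
\be
0\le\lambda(d)\le d+C_0,\qquad \lambda(d)\to\infty\ \text{ and }\ \sigma(d)/\lambda(d)\to0\ \text{ as }d\to\infty .
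\label{eq:h1}
\ee
Suppose that for all $0\le d\le M$ the rule satisfies
\be
\left|(M+1+d)p-(M-d)p'-\lambda(d)\right|\le\sigma(d),\qquad N(p+p')\le\sigma(d)^2 .
\label{eq:h2}
\ee
So $\lambda$ is the mean correction and $\sigma$ bounds its noise. \emph{Then $v(N,k)\to1$ as $k\to\infty$, uniformly in $N\ge k^2$.}

To prove this, fix $0<\beta\le1/10$, and put $\xi_t=R_t-\lambda(d_t)$. The variance of $R_t$ is at most $\sigma^2$, and the cartel changes its mean by at most $k\max(p,p')\le\sigma$. Hence
\be
\E_t|\xi_t|\le3\sigma(d_t)\le\beta\lambda(d_t)+C_\beta ,
\label{eq:xi}
\ee
where $C_\beta$ depends only on $\beta$, $\lambda$ and $\sigma$. Let $b_t$ be the number of members in B, and put $y_t=b_t-\Delta(t)$. Then $y_{t+1}=y_t+S_tR_t$, and the cartel can compute the forecast $\hat y_t=y_t+S_t\lambda(d_t)$. For integers $h>a>0$ and $k\ge h+a$, it plays
\be
b_{t+1}=(\lceil\hat y_t\rceil+a)^+\quad\text{if }\hat y_t\le h,\qquad b_{t+1}=0\quad\text{otherwise}.
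\label{eq:plan}
\ee

We claim that
\be
\lambda(d_t)\,{\bf 1}\{S_t=-1\}\le y_t^+-y_{t+1}^++a+C_0+1+|\xi_{t-1}|+|\xi_t| .
\label{eq:tel}
\ee
If $S_t=-1$, then $y_t=b_t+d_t+1\ge\lambda(d_t)-C_0$, and so $y_{t+1}^+\le y_t-\lambda(d_t)+C_0+|\xi_t|$. If $S_t=+1$, then $\hat y_t\le b_t+C_0$, while Eq.~(\ref{eq:plan}) gives $b_t\le y_t^++|\xi_{t-1}|+a+1$. In both cases Eq.~(\ref{eq:tel}) follows.

Since $\av{SR}=0$, the left side of Eq.~(\ref{eq:tel}) has average at least $(\av\lambda-\av{|\xi|})/2$. Thus $\av\lambda\le2(a+C_0+1)+5\av{|\xi|}$. With Eq.~(\ref{eq:xi}), a sufficiently large $a$ gives $\av\lambda\le5a$ and $\av{|\xi|}\le6\beta a$, whatever the value of $h$.

In particular, $|\xi_t|>a$ has frequency at most $6\beta$. If $|\xi_t|\le a$, the first case of Eq.~(\ref{eq:plan}) makes A the minority, and the second gives $d_{t+1}\ge h-a$. The latter event has frequency at most $5a/\inf_{d\ge h-a}\lambda(d)$, which is below $\beta$ for large $h$. When A is the minority, at most $h+a$ members lose. So $1-v\le7\beta+(h+a)/k$, with $a$ and $h$ independent of $N$ and $k$. This proves the assertion.

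The growth of $\lambda$ cannot be dropped. Take $p'=0$ and $p=\lambda(d)/(M+1+d)$ for all $d\ge0$, with $0<\lambda_-\le\lambda(d)\le\lambda_+$. \emph{Then, for $k\le M$,}
\be
v(N,k)\le\frac{\lambda_++\lambda_+^2/k}{\lambda_++\lambda_-(1-k/M)} .
\label{eq:bounded}
\ee
Indeed, let $Y_t$ be the number of honest agents in A minus the number in B. Then $Y_{t+1}=Y_t+2S_tR_t$, and $-S_tY_t=2d_t+1+k-2c_t$. Put $\mu_t=\E_tR_t$. From $\av{Y_{t+1}^2-Y_t^2}=0$ we get
\[
\av{\mu(1+k-2c)}\le\av{R^2}\le\av{\mu+\mu^2}.
\]
So $\av{\mu(k-c)}\le\av{\mu c}+\lambda_+^2$. Equation~(\ref{eq:bounded}) follows because $\lambda_-(1-k/M)\le\mu_t\le\lambda_+$. For constant $\lambda$, which is essentially the rule of Ref.~\cite{reents}, the bound is $1/2+o(1)$ when $1\ll k\ll N$.

Now consider all win-stay-lose-shift rules of this form with $\lambda$ positive, nondecreasing, independent of $N$, and at most $d+C_0$. They satisfy Eq.~(\ref{eq:h2}) with $\sigma^2=2\lambda$. The two results show that, for $1\ll k\le\sqrt N$, we have $v\to1$ if and only if $\lambda$ is unbounded. If $\lambda$ is bounded and there is no cartel, the mean of $d$ falls by at most $\lambda_+$ per day. Relaxation from a random start then needs of order $N^{1/2}$ days. So every faster rule in this class is defeated by a cartel.

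\section{A fast rule that resists cartels}
\label{sec6}

Another way to escape Eq.~(\ref{eq:h1}) is to make the noise as large as the correction. Take constants $\kappa$ and $d_-$, and put $d_+=\sqrt N/\ln N$. For $d\ge d_+$ let $p=p'=1/2$. For $d<d_+$ let
\be
p'(d)=\frac{s^2}{N},\qquad p(d)=\frac{s^2}{N}+\frac{d}{M+1+d},\qquad s=\kappa\max(d,d_-).
\ee
\emph{For each $0<\beta\le1/2$ there are $\kappa$, $d_-$ and $\alpha>0$ such that, for large $N$, $v(N,k)\le1/2+\beta$ for all $k\le N/d_-$. Without a cartel, $d\le d_-$ is reached from any state in a mean time ${\mathcal O}(\ln N)$, and}
\be
\av{d>x}\le Cx^{-\alpha}+CN^{-\alpha/3}\quad(x\ge1),\qquad \eta\le CN^{-\alpha/3}.
\label{eq:eff}
\ee
The constants in this statement depend on $\beta$. The idea is that biasing the outcome raises $\ln d$ on average. We tune $\kappa$ so that $\ln d$ falls only slowly when left alone. A cartel can then afford a bias only rarely.

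Let $Z$ be a standard gaussian variable. The function $F(\theta)=\E\ln|Z+\theta|$ is strictly increasing in $|\theta|$. Put
\[
G=F(\beta)-F(0),\qquad\gamma=\beta G/20,\qquad\kappa=e^{-F(0)-\gamma}.
\]
Thus $\kappa$ is slightly below $e^{-F(0)}\approx1.89$, the boundary found in Ref.~\cite{nelson}. The truncated function $F_Q(\theta)=\E\ln[\,|Z+\theta|\,]_{1/Q}^Q$ is nondecreasing in $|\theta|$, and tends to $F(\theta)$ as $Q\to\infty$. So, for large $Q$ and all $\theta$,
\be
\ln\kappa+F_Q(\theta)\ge-2\gamma+G\,{\bf 1}\{|\theta|>\beta\}.
\label{eq:FQ}
\ee

Consider a day with $d_t<d_+$, and put $\theta_t=\E_tz_t/s$. The variance of $R_t$ is $s^2(1+{\mathcal O}(1/d_-)+o(1))$. By the Berry--Esseen theorem, the distribution functions of $z_t/s$ and $Z+\theta_t$ differ by at most $C/d_-+o(1)$, whatever the cartel does. With $\phi_t=\ln[d_t]_{d_-}^{d_+}$, checking the cases $d_{t+1}<d_+$ and $d_{t+1}\ge d_+$ gives
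\[
\phi_{t+1}-\phi_t\ge\ln\kappa+\ln\Big[\frac{d_{t+1}}s\Big]_{1/Q}^Q-\Big(\ln\frac{s}{Q\max(d_{t+1},1)}\Big)^+-\ln(\kappa Q)\,{\bf 1}\{d_{t+1}\ge d_+\}.
\]
No value of $d_{t+1}$ has probability above $C/s$, so the third term has mean at most $C/Q$ in absolute value. Also $d_{t+1}$ is within $1$ of $|z_t|$. We choose first $Q$, and then $d_-$, large. Equation~(\ref{eq:FQ}) yields
\be
\E_t(\phi_{t+1}-\phi_t)\ge-4\gamma+G\,{\bf 1}\{|\theta_t|>\beta\}-\ln(\kappa Q)\,\Prob_t(d_{t+1}\ge d_+).
\label{eq:drift}
\ee

If $d_t\ge d_+$, no value of $d_{t+1}$ has probability above $C/\sqrt N$. Both $\Prob_t(d_{t+1}<d_+)$ and $\E_t(\phi_t-\phi_{t+1})$ are then at most $C/\ln N$. Entries into the region $d\ge d_+$ are as frequent as exits, so the last term of Eq.~(\ref{eq:drift}) averages to $o(1)$. Averaging over all steps gives
\be
\av{d<d_+,\ |\theta|>\beta}\le4\gamma/G+o(1)=\beta/5+o(1).
\ee
After a day with $d_t<d_+$ and $|\theta_t|\le\beta$, each restaurant wins with probability at most $1/2+\beta/2$, if $d_-$ is large. After a day with $d_t\ge d_+$, the honest agents choose afresh at random. The restaurant holding more members then wins with probability at most $1/2$, so the expected payoff per member is at most $1/2$. Together these give $v\le1/2+\beta$.

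Without a cartel, $\theta_t=-(2d_t+1)s/N\to0$. Since $\E\ln(\kappa|Z|)=-\gamma<0$, there is $\alpha\in(0,1)$, independent of $d_-$, with $\E(\kappa|Z|)^\alpha<1$. The second moments of $z_t/s$ are bounded. So, for large $d_-$, there is $\zeta<1$ with
\be
\E_t\,d_{t+1}^\alpha\le\zeta\max(d_t,d_-)^\alpha\qquad(d_t<d_+).
\label{eq:contract}
\ee
The process therefore stays in $d_-<d<d_+$ for $j$ steps with probability at most $\zeta^jd_+^\alpha$. By optional stopping, it leaves this range upwards with probability at most $\zeta$. A stay in $d\ge d_+$ ends with probability at least $1/(C\ln N)$ in each step. Hence $d\le d_-$ is reached in a mean time ${\mathcal O}(\ln N)$.

Finally, averaging the increments of $\min(d,d_+)^\alpha$ with Eq.~(\ref{eq:contract}) gives $\av{d^\alpha{\bf 1}\{d<d_+\}}\le C$. Entries into $d\ge d_+$ thus have frequency at most $Cd_+^{-\alpha}$, and
\[
\av{d\ge d_+}\le Cd_+^{-\alpha}\ln N\le CN^{-\alpha/3}.
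\]
These two bounds give the first part of Eq.~(\ref{eq:eff}). They also give the second, because $\E_t(2d_{t+1}+1)^2$ equals $N$ if $d_t\ge d_+$, and is otherwise at most $Cd_+^{2-\alpha}\max(d_t,d_-)^\alpha$.

\section{Discussion}
\label{sec7}

The fine tuning of $\lambda(d)-d$, which removes the incentive of a lone agent, plays no part in Eqs.~(\ref{eq:small}) and~(\ref{eq:large}). Such protection as the DSC rule has against cartels comes from its resets, which were introduced for another purpose. If $\epsilon=0$, the rule falls under Section~\ref{sec5}, and any payoff below $1$ is available to a cartel whose size does not grow with $N$.

Our results for the DSC rule are asymptotic. We have not determined $v$ in the window where $k$ is a general constant multiple of $\ln\ln\ln N$, nor the analogue of Eq.~(\ref{eq:large}) when $k$ is a power of $N$. The rule of Section~\ref{sec6} keeps the typical imbalance of order $1$, but our bound on its inefficiency decays only as a small power of $N$. We do not know whether a rule with one-day memory can be fast, resist cartels, and also have $\eta={\mathcal O}(1/N)$. If none can, bursts of volatility would be a necessary cost of resisting manipulation in this class of rules.

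\appendix*
\section{}

Here we show that $1-v\ge(1-o(1))\delta$ under the conditions of Eq.~(\ref{eq:large}). It is enough to consider plans with $\av{c/k}\le2\delta$. Fix $0<\gamma\le1/10$. The estimates below may depend on $\gamma$, but are uniform over such plans.

\emph{Resets and reversals are rare.} By Eq.~(\ref{eq:half}), $\av{d\ge k^3}\le C\delta$. Equation~(\ref{eq:reset}) with $H=k^3$ then gives $\rho\le C\delta/K$, where $K\to\infty$. If $\ln k\le\sqrt{\ln N}$, then $K\ge\ell/C$. Otherwise $\ln\ell=o(L)$. As $\delta=k^{-1/2}e^{o(L)}$, in both cases
\be
\rho=o(\delta),\qquad\rho\le e^{-(1-o(1))L}.
\label{eq:rho}
\ee

We always have $d_{t+1}\le k+|R_t-d_t|$. By Eq.~(\ref{eq:mom}) and Chebyshev's inequality, a step from $1\le d<k^3$ ends above $k^{7/4}$ with probability $o(1)$. Likewise a step from $1\le d\le k^{7/4}$ ends above $2k$ with probability $o(1)$. Hence $\av{d>2k}=o(1)$.

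Call step $t$ an \emph{accident} if $1\le d_t\le2k$ and $|R_t-d_t|>\gamma k$. Accidents have frequency at most $6/(\gamma^2k)=o(\delta)$. A reversal with $1\le d_t\le2k$ that is not an accident has $u_t<R_t-d_t\le\gamma k$, and so
\be
c_t+c_{t+1}=k-u_t\ge(1-\gamma)k .
\label{eq:cost}
\ee
Such reversals have frequency ${\mathcal O}(\delta)$. Therefore all reversals together have frequency $o(1)$.

\emph{The cartel must keep $d$ large.} Put $m_1=(1-2\gamma)m$. We show that
\be
\av{d<m_1}=o(1).
\label{eq:cushion}
\ee
Let $g(d)=(1+\gamma)\min(d,m_1)\le m$. Call step $t$ \emph{short} if $d_t\ge1$, there is no reversal, and $d_{t+1}\le g(d_t)$. We compare the probability of a short step with that of landing on $d=0$.

Write $d=d_t$ and $W=\max(d,L)^{2/3}$. By Eq.~(\ref{eq:mom}), $\Prob_t(R_t>d+W)\le3L^{-1/3}$. Suppose that a value $R_t=r\le d+W$ gives a short step with $d_{t+1}=j$. Then $R_t=r+j$ gives $d_{t+1}=0$. We apply the equality in Eq.~(\ref{eq:ratio}) $j$ times. Since $j(k+W+j)=o(M)$,
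\be
\frac{\Prob_t(R_t=r)}{\Prob_t(R_t=r+j)}\le2\prod_{i=1}^j\Big(1+\frac{W+i}d\Big)\le2\exp\Big[\int_0^{g(d)}\ln\Big(1+\frac xd\Big){\rm d}x+\frac{g(d)(W+1)}d\Big].
\ee
The last term in the exponent is ${\mathcal O}(L^{2/3})$. The integral is largest at $d=m_1$, where it equals
\[
m_1\int_0^{1+\gamma}\ln(1+x)\,{\rm d}x\le m_1(1+2\gamma)(\ln4-1)=(1-4\gamma^2)L .
\]
Summing over the at most $m+1$ values of $j$, we get
\be
\Prob_t(\text{short})\le3L^{-1/3}+e^{(1-4\gamma^2+o(1))L}\,\Prob_t(d_{t+1}=0).
\ee
By Eq.~(\ref{eq:rho}), short steps have frequency ${\mathcal O}(L^{-1/3})$.

Now put $\psi_t=\ln[d_t]_1^{m_1}$, and let $D_t=(\psi_t-\psi_{t+1})^+\le\ln m$ be its fall. Only short steps and reversals can have $D_t>0$. Short steps contribute ${\mathcal O}(L^{-1/3}\ln m)=o(1)$ to $\av D$.

In a reversal with $D_t>\ln10$, we have $d=d_t>10$ and $j=d_{t+1}<\min(d,m)/10$. The event $R_t<d/2$ has probability at most $12/d$, and $D_t\le\ln d$. It therefore contributes ${\mathcal O}(1)$ to $\av{D^2}$. If instead $R_t=r\ge d/2$, then the value $r-j\ge0.4d$ would give $d_{t+1}=0$. By Eq.~(\ref{eq:ratio}),
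\[
\Prob_t(R_t=r)\le9^j\,\Prob_t(d_{t+1}=0)\le e^{0.6L}\,\Prob_t(d_{t+1}=0).
\]
These values contribute at most $m(\ln m)^2e^{0.6L}\rho=o(1)$ to $\av{D^2}$. So the average of $D^2$ times the indicator of a reversal is ${\mathcal O}(1)$. Reversals have frequency $o(1)$, and by the Cauchy--Schwarz inequality they contribute $o(1)$ to $\av D$.

Thus the average fall of $\psi$ is $o(1)$, and so is its average rise. A step that ends at $d_{t+1}<m_1$, and is neither short, nor a reversal, nor a reset, raises $\psi$ by at least $\ln(1+\gamma)$. This proves Eq.~(\ref{eq:cushion}).

\emph{Keeping $d$ large uses up members.} Put $m_2=(1-3\gamma)m$ and $w_0=k^{1/2}m^{1/4}=o(\delta k)$. Call step $t$ \emph{regular} if it is not a reversal and
\[
m_1\le d_t\le2k,\qquad R_t\ge m_2,\qquad R_t\ge d_t-w_0 .
\]
By the above results and Chebyshev's inequality, regular steps have frequency $1-o(1)$.

Cut the sequence of days into runs at every reset and every reversal. Consider a run $t_1,\dots,t_2$ with $\nu\ge1$ regular steps, so that $t_2>t_1$. By Eq.~(\ref{eq:dyn}), each step inside the run raises $c-d$ by $R_t\ge0$. After the first regular step, $c-d\ge-w_0$. After the $i$-th, therefore, $c\ge(i-1)m_2-w_0$. The first $\nu-1$ regular steps end on days strictly between $t_1$ and $t_2$. The total of $c/k$ on these days is at least
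\[
\frac{m_2(\nu-1)(\nu-2)}{2k}-\frac{\nu w_0}{k}\ge\frac{m_2\nu^2}{2k}-\nu\,o(\delta).
\]

Suppose that $d_{t_2}\ge1$ and that none of the steps $t_1,\dots,t_2$ is an accident. From the first regular step onwards we then have $d\le2k$, since $d_{t+1}\le k+\gamma k$. Step $t_2$ is thus a reversal to which Eq.~(\ref{eq:cost}) applies. The total of $c/k$ on the days $t_1+1,\dots,t_2+1$ is at least
\be
1-\gamma+\frac{m_2\nu^2}{2k}-\nu\,o(\delta)\ge\nu\Big[\sqrt{2(1-\gamma)m_2/k}-o(\delta)\Big]\ge\nu\,(1-3\gamma-o(1))\,\delta .
\ee
Runs that end in a reset or involve an accident occur with frequency $o(\delta)$, and each falls short of this bound by at most $1$. The sets of days charged to different runs are disjoint, and an unfinished last run does not affect time averages. Summing over runs, we get $\av{c/k}\ge(1-3\gamma-o(1))\delta$. As $\gamma$ is arbitrary, this completes the proof of Eq.~(\ref{eq:large}).

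\begin{thebibliography}{99}
\bibitem{cz97} D. Challet and Y.-C. Zhang, Physica A {\bf 246}, 407 (1997).
\bibitem{arthur} W. B. Arthur, Am. Econ. Rev. {\bf 84}, 406 (1994).
\bibitem{reents} G. Reents, R. Metzler and W. Kinzel, Physica A {\bf 299}, 253 (2001); arXiv:cond-mat/0007351.
\bibitem{dsc} D. Dhar, V. Sasidevan and B. K. Chakrabarti, \emph{Cooperation amongst competing agents in minority games}, arXiv:1102.4230.
\bibitem{evendar} E. Even-Dar and Y. Mansour, \emph{Fast convergence of selfish rerouting}, Proc. 16th ACM--SIAM Symposium on Discrete Algorithms (2005).
\bibitem{sd} V. Sasidevan and D. Dhar, \emph{Strategy switches and co-action equilibria in a minority game}, arXiv:1212.6601.
\bibitem{rd} H. Rajpal and D. Dhar, \emph{Achieving perfect coordination amongst agents in the co-action minority game}, arXiv:1802.06770.
\bibitem{cz98} D. Challet and Y.-C. Zhang, \emph{On the minority game: analytical and numerical studies}, arXiv:cond-mat/9805084.
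\bibitem{sysi} M. Sysi-Aho, J. Saram\"aki and K. Kaski, \emph{Invisible hand effect in an evolutionary minority game model}, arXiv:cond-mat/0403499.
\bibitem{flitney} A. P. Flitney and A. D. Greentree, \emph{Coalitions in the quantum minority game: classical cheats and quantum bullies}, arXiv:quant-ph/0608096.
\bibitem{hs} G. Huberman and W. Stanzl, Econometrica {\bf 72}, 1247 (2004).
\bibitem{engle} R. F. Engle, Econometrica {\bf 50}, 987 (1982).
\bibitem{nelson} D. B. Nelson, Econometric Theory {\bf 6}, 318 (1990).
\bibitem{szego} G. Szeg\H{o}, J. London Math. Soc. {\bf 3}, 225 (1928).
\end{thebibliography}

\end{document}
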